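# Guaranteed Confidence Limits from Several Hybrid Censored Competing Risks Samples with Log-Concave Log-Lifetimes of Known Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

Koley, Kundu and Ganguly [17] analyzed one Type-II hybrid censored sample with exponential competing causes. They recommended non-informative Bayes methods on the evidence of simulations, and left non-exponential lifetimes open. We consider any number of life tests, each stopped by its own hybrid rule. In each test the latent lifetime of the cause of interest has an unknown rate and a known shape, and its logarithm has a positive log-concave density. The competing failure times are independent of these lifetimes and are otherwise arbitrary and unknown. We prove that, for every linear combination of the log-rates, the non-informative credible limits become valid confidence limits when at most one censored item in each test is counted as a failure. This holds at every level and for all sample sizes. The confidence coefficient equals the nominal level, and we bound the excess coverage. Limits for acceleration factors, for accelerated life tests, for series system reliability and for future lifetimes follow. The proof rests on a packing lemma for boxes in the unit cube.

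## 1. Introduction

A life test seldom reveals every lifetime of interest. Some items fail first from another cause, and others are still working when the test ends. The experimenter usually wants to compare several such tests, or to extrapolate from them to a new operating condition, and often has only a few failures to work with.

Hybrid censoring schemes end a test by combining time limits with failure counts; see Epstein [5], Childs et al. [4] and the review [2]. For exponential lifetimes, exact confidence limits have been obtained from the distribution of the maximum likelihood estimator, beginning with Chen and Bhattacharyya [3]; see also [1]. Koley, Kundu and Ganguly [17] derived this distribution for two exponential competing causes under Type-II hybrid censoring. It depends on the rate of the other cause, which they replaced by an estimate, so their interval is approximate. Their simulations led them to recommend Bayes methods with a non-informative prior. They closed by asking about non-exponential latent lifetimes.

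Outside the exponential model, the distribution of the estimator is rarely tractable. Buehler's construction gives valid limits when the censoring mechanism is specified; see Li [20] for recent computations. The posterior distribution needs no model for the competing causes, but less is known about its coverage. With the invariant prior, credible limits are exact for complete and Type-II censored samples, by the conditional argument of Fisher and Pitman; see [13, 19, 22]. A time limit or a competing cause destroys the invariance. The usual justification is then asymptotic [25, 27] or numerical; see Tian et al. [26].

This paper gives a finite-sample guarantee. There are $K$ tests with unknown rates $\lambda_1,\ldots,\lambda_K$, and the target is $\psi=\sum_j a_j\log\lambda_j$. We assume that the log-lifetimes have known positive log-concave densities up to location, and that they are independent of the competing failure times. For an upper limit, we count one censored item as a failure in each test with $a_j>0$, choosing the least favorable item. We then take the ordinary credible limit. Theorem 1 states that it has at least the nominal coverage, whatever the other $K-1$ parameters and the law of the competing causes may be.

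Adding one event is an old device. It appears in Garwood's Poisson limits [11], in chi-square limits for exponential life tests [6, 7], and in the beta product procedure [8]. Combining such one-sample distributions across samples is the melding method of Fay, Proschan and Brittain [10]. The general validity of melding is described as a conjecture in [9], and a related correction for weighted Poisson sums is not always conservative [28]. What is new here is a proof of validity for all the lifetime families above, for any number of samples, under hybrid stopping and unknown competing risks.

The proof does not compute a sampling distribution. We slide the latent log-lifetimes of each test in small steps and record how $K$ conditional posterior probabilities change. These changes define boxes in $[0,1]^K$. Log-concavity makes the boxes disjoint, and a martingale identity shows that their expected volumes converge to sampling probabilities. The data for which the limit fails give boxes in a slab of volume $\alpha$.

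Section 2 sets out the model and the prior. The limits and the main theorems are in Section 3, and their consequences in Section 4. Section 5 revisits the data of [17], and Section 6 concludes. The main proofs are in the Appendix.

## 2. Notations, Model Description and Prior

### 2.1 Notations

Tests are indexed by $j=1,\ldots,K$. The index $j$ is dropped when one test is discussed.

| Symbol | Meaning |
|---|---|
| $T_{1i}$ | latent failure time of item $i$ from the cause of interest (cause 1), $i=1,\ldots,n$ |
| $T_{2i}$ | latent failure time of item $i$ from all other causes (cause 2) |
| $Z_{k:n}$ | $k$-th smallest of the $Z_i=\min\{T_{1i},T_{2i}\}$, with $Z_{0:n}=0$ |
| $T^*$ | time at which the test ends |
| $y_i$ | $\log\min\{Z_i,T^*\}$ |
| $\delta_i$ | 1 if $y_i=\log T_{1i}$, and 0 otherwise |
| $D$ | $\sum_i\delta_i$, the number of observed cause 1 failures |
| $\theta$ | $\log\lambda$ |
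| $p\le_{lr}\tilde p$ | the ratio $\tilde p/p$ is nondecreasing |

### 2.2 Model Description

We make three assumptions.

**(A1)** The cause 1 times of all items in all tests are independent. In a test with rate $\lambda$, the variable $\log(\lambda T_{1i})$ has a known density $f_i$ that is positive and log-concave on $\mathbb R$.

**(A2)** The collection of all cause 2 times is independent of the collection of all cause 1 times. The cause 2 times take values in $(0,\infty]$ and have an arbitrary joint distribution.

**(A3)** Each test has its own constants $\infty\ge\tau_0\ge\tau_1\ge\cdots\ge\tau_n=0$, with $\tau_0>0$, and ends at

$$
T^*=\min_{0\le k\le n}\max\{Z_{k:n},\tau_k\}. \tag{1}
$$

Assumption (A1) holds for the Weibull, gamma, lognormal, log-logistic, inverse Weibull and Burr XII distributions, with any fixed values of their shape parameters. It does not require the lifetime to have an increasing hazard rate. Different tests may follow different families.

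If $N(t)$ counts the failures from all causes up to time $t$, then $T^*$ is the first $t$ with $t\ge\tau_{N(t)}$. Taking $\tau_k=\infty$ for $k<R$ and $\tau_k=T$ for $R\le k<n$ gives the Type-II hybrid scheme. Taking $\tau_k=T$ for $k<R$ and $\tau_k=0$ otherwise gives the Type-I hybrid scheme. Type-I, Type-II and ordinary random censoring are also special cases.

### 2.3 Prior Assumption

Let $S_i$ be the survival function of $f_i$, and let $h_i=f_i/S_i$. For the data $x=(y_i,\delta_i)_i$ of one test, the likelihood at log-rate $u$ is

$$
L_x(u)=\prod_i f_i(y_i+u)^{\delta_i}\,S_i(y_i+u)^{1-\delta_i}. \tag{2}
$$

We use the prior $\prod_j d\lambda_j/\lambda_j$, which is flat in the log-rates. A prior of this form is the limit of the Beta-Gamma prior of [17] as its hyperparameters tend to zero. If $D\ge1$, the posterior density of $\theta$ is $\pi_x=L_x/\int L_x$. We use this formula for any array $x$ containing a failure, whether or not the scheme can produce it.

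We need three classical facts; see [15] and [24, Section 1.C].

- The survival function of a log-concave density is log-concave.
- A convolution of log-concave densities is log-concave.
- Convolution with a log-concave density preserves $\le_{lr}$.

**Lemma 1.** *The density $\pi_x$ is positive and log-concave. If $\tilde y_i\le y_i$ and $\tilde\delta_i\ge\delta_i$ for all $i$, then $\pi_x\le_{lr}\pi_{\tilde x}$.*

**Proof.** Each factor of (2) is positive and log-concave. For such a function $g$ and $\tilde y\le y$, the ratio $g(\tilde y+u)/g(y+u)$ is nondecreasing in $u$. Changing $\delta_i$ from 0 to 1 multiplies (2) by a translate of $h_i$, which is nondecreasing. ∎

## 3. Confidence Limits and their Coverage

### 3.1 The Proposed Limits

Call an item *eligible* in either of two cases:

- it was observed to fail from cause 2;
- it survived the test, and the test did not end at a cause 1 failure.

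To *add a failure* is to change $\delta_i$ from 0 to 1 for an eligible item $i$, leaving all the times unchanged. The posterior density becomes

$$
\pi_x^{i}(u)\ \propto\ h_i(y_i+u)\,L_x(u).
$$

Let $\mathcal P_j$ be the set of these densities for test $j$. If no item is eligible, then $D_j\ge1$, and we put $\mathcal P_j=\{\pi_{x_j}\}$.

Fix nonzero constants $a_1,\ldots,a_K$, and let $\psi=\sum_j a_j\theta_j$. A test with coefficient zero is simply left out. Consider independent random variables $\Theta_1,\ldots,\Theta_K$ such that

$$
\Theta_j\text{ has a density in }\mathcal P_j\ \text{ if }a_j>0,
\qquad
\Theta_j\text{ has density }\pi_{x_j}\ \text{ if }a_j<0. \tag{3}
$$

The upper limit $\psi_U(\alpha)$ is the largest $(1-\alpha)$-quantile of $\sum_j a_j\Theta_j$ over the finitely many choices in (3). It is $+\infty$ if $D_j=0$ for some $j$ with $a_j<0$. The lower limit $\psi_L(\alpha)$ is minus the upper limit for $-\psi$.

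Often no search is needed. Suppose that the items of a test share one density and that $h$ is log-concave, as in the Weibull, lognormal and log-logistic cases. Then the eligible item with the smallest $y_i$ gives the largest member of $\mathcal P_j$ in the order $\le_{lr}$, so it attains the maximum.

### 3.2 Coverage

**Theorem 1.** *Assume (A1)–(A3). For every $K$, all sample sizes, all rates, every distribution of the cause 2 times and every $\alpha\in(0,1)$,*

$$
P\{\psi>\psi_U(\alpha)\}\le\alpha
\qquad\text{and}\qquad
P\{\psi<\psi_L(\alpha)\}\le\alpha .
$$

**Proof.** Given in the Appendix. ∎

The next theorem bounds the loss caused by the added failures. Let $d_j$ be the largest total variation distance between $\pi_{x_j}$ and a member of $\mathcal P_j$, with $d_j=1$ if $D_j=0$. Put $\Delta=\sum_j d_j$.

**Theorem 2.** *Assume (A1)–(A3).*

*(a) For $0\le\eta<\alpha$, each error probability in Theorem 1 is at least $\alpha-\eta-P(\Delta>\eta)$.*

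*(b) For fixed schemes and a fixed law of the cause 2 times, both error probabilities tend to $\alpha$ as $\min_j\lambda_j\to\infty$. Thus each limit has confidence coefficient exactly $1-\alpha$.*

*(c) Suppose that $D_j\ge1$ and that each $\log h_i$ in test $j$ is Lipschitz with constant $\kappa$. Then $d_j\le4\kappa s_j$, where $s_j$ is the posterior standard deviation of $\theta_j$. If the lifetimes in test $j$ are Weibull with a common shape, then $d_j\le 1/(2\sqrt{D_j})$.*

**Proof.** Given in the Appendix. ∎

The Lipschitz condition holds for the Weibull, log-logistic and Burr XII families. For Type-II censored samples without competing causes, no item is eligible and $\Delta=0$. Theorems 1 and 2(a) then recover the classical exactness.

## 4. Consequences

Throughout this section (A1)–(A3) are assumed.

### 4.1 Acceleration Factors and Accelerated Life Tests

With $K=1$, Theorem 1 gives limits for the rate, and hence for every quantile and survival probability of the cause 1 lifetime. With $K=2$ and $(a_1,a_2)=(1,-1)$, it gives limits for the acceleration factor $\lambda_1/\lambda_2$.

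Suppose next that test $j$ is run at covariate vector $z_j$ and that $\theta_j=z_j^{\top}\gamma$. Choose, before seeing the data, any weights with $\sum_j a_jz_j=z_0$. Then $\psi=z_0^{\top}\gamma$. Theorem 1 therefore gives limits for any estimable regression coefficient, and for the log-rate at an untested operating condition.

For Weibull lifetimes with known shape $\beta$, the posterior of $\lambda^\beta$ is gamma with shape $D$ and rate $W=\sum_i e^{\beta y_i}$. Adding a failure replaces $D$ by $D+1$. For other families the computation needs only one-dimensional log-concave densities and their convolution.

### 4.2 Series Systems

**Corollary 1.** *Let $g:\mathbb R^K\to\mathbb R$ be convex and nondecreasing in each argument. Let $g_U$ be the largest $(1-\alpha)$-quantile of $g(\Theta_1,\ldots,\Theta_K)$, where the $\Theta_j$ are independent with densities in $\mathcal P_j$. Then $P\{g(\theta)>g_U\}\le\alpha$.*

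**Proof.** Let $C=\{u:g(u)<g(\theta)\}$. If $C$ is empty, no error can occur. Otherwise $C$ is convex, excludes $\theta$, and is closed under lowering coordinates. Hence $C\subset\{u:a^{\top}u\le a^{\top}\theta\}$ for some nonrandom $a\ne0$ with nonnegative entries.

If $g(\theta)>g_U$, each of the posteriors gives this half-space probability at least $1-\alpha$. For $\psi=a^{\top}\theta$ this implies $\psi>\psi_U(\alpha')$ for every $\alpha'\in(\alpha,1)$. Apply Theorem 1 and let $\alpha'\downarrow\alpha$. ∎

For example, let $K$ component types be tested separately, with $S_j$ the standardized survival function of type $j$. A series system of independent components has reliability $e^{-g(\theta)}$ at time $t$, where

$$
g(\theta)=-\sum_j\log S_j(\log t+\theta_j).
$$

This function is convex and nondecreasing, so $e^{-g_U}$ is a valid lower confidence limit for the system reliability.

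### 4.3 Prediction

**Corollary 2.** *Let a future log-lifetime be $X^*=E^*-\psi$, where $E^*$ is independent of all the latent times and has a known positive log-concave density. Let $X_L$ be the smallest $\alpha$-quantile of $E-\sum_j a_j\Theta_j$ over the choices in (3), where $E$ is an independent copy of $E^*$. Put $X_L=-\infty$ if $\psi_U=\infty$. Then $P(X^*<X_L)\le\alpha$. The symmetric statement holds for an upper prediction limit.*

**Proof.** Regard $X^*$ as a complete sample of size one with log-rate $\theta_{K+1}=\psi$. It has no eligible item, and its posterior is the law of $E-X^*$. The contrast $\psi-\theta_{K+1}$ has true value 0, and 0 exceeds its upper limit exactly when $X^*<X_L$. Apply Theorem 1. The lower limit for the contrast gives the symmetric statement. ∎

## 5. Data Analysis

The transformed mouse data of [17] have 7 failures from the first cause and 9 from the second. The total time on test is $W=96.94137$. We keep the exponential model of that paper and treat its time transformation as fixed.

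Take each cause in turn as the cause of interest. There are eligible items in both cases. The 95% interval from Theorem 1 is

$$
\left(\frac{\chi^2_{2D}(0.025)}{2W},\ \frac{\chi^2_{2D+2}(0.975)}{2W}\right),
$$

where $\chi^2_\nu(\cdot)$ is the chi-square quantile function.

| Cause | Credible interval reported in [17] | Interval from Theorem 1 |
|---|---|---|
| First | (0.0289, 0.1343) | (0.0290, 0.1488) |
| Second | (0.0427, 0.1634) | (0.0425, 0.1762) |

The guarantee for either rate remains true if the other cause is not exponential.

## 6. Conclusion

We have shown that at most one added failure per test turns non-informative credible limits for a linear combination of log-rates into valid confidence limits. The result covers hybrid stopping, arbitrary independent competing causes, and all positive log-concave log-lifetime densities of known shape.

Three restrictions remain. The shape parameters are not estimated. Each test is stopped on its own failures, so joint stopping rules are excluded. Each test contributes one cause of interest, so a contrast between two causes within the same sample is not covered. The proof uses all three, and removing any of them would need a further idea.

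## Appendix

### A.1 Preparations

It is enough to treat the upper limit. By (A2) we may condition on all cause 2 times and regard them as constants.

In test $j$, replace every log-time $y$ by $|a_j|(y+\theta_j)$, where $\theta_j$ is the true value. This preserves the assumptions and the coverage event. We may therefore suppose that **each $a_j$ is $\pm1$ and each true $\theta_j$ is 0**.

To make every posterior proper, we give each test an auxiliary item, numbered 0. Its density $f_0$ is $N(0,\sigma^2)$. It is always observed to fail from cause 1, and it plays no part in (1). We remove it at the end of Section A.5.

### A.2 Sliding One Test

Let $X$ be the vector of cause 1 log-lifetimes in one test. Write $P_u$ for its law when the log-rate is $u$, and $\mathcal D(X)$ for the resulting data. Consider the measure

$$
M(du,dX)=du\,P_u(dX).
$$

For $\varepsilon\in\{1,\frac12,\frac13,\ldots\}$ put

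$$
x=\mathcal D(X),\qquad \tilde x=\mathcal D(X-\varepsilon),
$$

where $\varepsilon$ is subtracted from every coordinate. Let $m$ be the image of $M$ under $x$. Conditional probabilities and expectations given $x$ refer to $M$.

**Lemma 2.**

*(a) The measure $m$ is $\sigma$-finite. Given $x$, the variable $u$ has density $\pi_x$. The law of $x$ under $P_0$ is $\pi_x(0)\,m(dx)$.*

*(b) For every $X$ and $i$, we have $y_i-\varepsilon\le\tilde y_i\le y_i$ and $\tilde\delta_i\ge\delta_i$.*

*(c) For $m$-almost every $x$, $\;E[\pi_{\tilde x}(\cdot)\mid x]=\pi_x(\cdot-\varepsilon)$ as probability densities.*

*(d) Let $G$ be the event that $\tilde\delta$ either equals $\delta$ or differs from it at a single item that is eligible in $x$. For $m$-almost every $x$, $\;P(G^c\mid x)=O(\varepsilon^2)$.*

**Proof.** We first note a property of (1).

> (∗) If $\delta_i=0$, replacing $X_i$ by any other number greater than $y_i$ leaves the data unchanged.

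Indeed, such a replacement does not change $N(t)$ for $t\le T^*$.

(a) Fix the set $I$ of items with $\delta_i=1$. By (∗), the data are determined by $(X_i)_{i\in I}$, and the only constraints on the other coordinates are $X_i>y_i$. Thus $x$ has density $L_x(u)$ under $P_u$ with respect to a measure $\nu$ that is free of $u$. For each $I$, this measure is Lebesgue measure on the attainable values of $(X_i)_{i\in I}$.

It follows that $m(dx)=(\int L_x)\,\nu(dx)$. The integral is finite because of item 0, and (a) follows. We also see that, given $(u,x)$, the unobserved $X_i$ are independent, each conditioned to exceed $y_i$.

(b) On the log scale, $y_i$ is built from maxima and minima of the coordinates of $X$ and of constants. Lowering every coordinate of $X$ by $\varepsilon$ therefore lowers $y_i$ by an amount in $[0,\varepsilon]$. If $\delta_i=1$, then

$$
X_i-\varepsilon\ \ge\ \tilde y_i\ \ge\ y_i-\varepsilon\ =\ X_i-\varepsilon,
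$$

so $\tilde\delta_i=1$.

(c) If $\tilde\delta_i=1$, then $X_i=\tilde y_i+\varepsilon$. If $\tilde\delta_i=0$, then $X_i>\tilde y_i+\varepsilon\ge y_i$, and by (∗) we may replace $X_i$ by $\tilde y_i+\varepsilon+1$ without changing $x$. Hence $x$ is a function of $\tilde x$.

The map $(u,X)\mapsto(u+\varepsilon,X-\varepsilon)$ preserves $M$. So, given $\tilde x$, the variable $u+\varepsilon$ has density $\pi_{\tilde x}$. Given $x$, it has density $\pi_x(\cdot-\varepsilon)$. The tower property gives (c).

(d) For almost every $x$, no observed cause 1 failure time equals a cause 2 time or one of the $\tau_k$. Fix such an $x$.

An item with $\delta_i=0$ is ineligible only if it survived a test that ended at a cause 1 failure. Suppose this was the $J$-th failure, at log-time $y^*$. Then $\log\tau_J$ and the log-times of the observed cause 2 failures are all strictly less than $y^*$. When $\varepsilon$ is smaller than these gaps, the test run on $X-\varepsilon$ ends by log-time $y^*-\varepsilon$. No former survivor fails from cause 1 by then. Thus, for small $\varepsilon$, only eligible items change status.

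If item $i$ changes status, then $y_i<X_i\le y_i+\varepsilon$. To compute the conditional probability of this for two given items, replace their factors $S_i(y_i+u)$ in $\int L_x$ by

$$
S_i(y_i+u)-S_i(y_i+\varepsilon+u)\le\varepsilon\sup f_i,
$$

and divide by $\int L_x$. The factor of item 0 is integrable and all the others are bounded. The result is $O(\varepsilon^2)$. ∎

### A.3 A Packing Lemma

Order the $j$-th copy of $\mathbb Z$ by $s\preceq t$ if $a_js\le a_jt$. Give each $\mathbb Z^k$ the product order, also written $\preceq$. Monotonicity below refers to this order.

Let $v_1,\ldots,v_K:\mathbb Z^K\to[0,1]$ satisfy the following condition.

**(H)** For $k<K$, the function $v_k$ depends only on the first $k+1$ coordinates. It is nonincreasing in the first $k$ of them and nondecreasing in the last. The function $v_K$ is nonincreasing in every coordinate.

A *walk of order $k$* is a sequence $t^0,\ldots,t^k$ in $\mathbb Z^k$ whose increments are the $k$ standard unit vectors, in some order. The *box* of a walk of order $K$ is $I_1\times\cdots\times I_K$, where $I_k$ is the open interval with end points $v_k(t^{k-1})$ and $v_k(t^k)$. A box may be empty.

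These walks are the simplices of Kuhn's triangulation [18]. The sign pattern in (H) is the Hessenberg pattern for which all nonzero terms of a determinant have the same sign; compare Gibson [12].

**Lemma 3.** *Under (H), distinct walks of order $K$ have disjoint boxes.*

**Proof.** The boxes are open and each $v_k$ has a countable range. It is therefore enough to consider a point $w$ with no $w_k$ in the range of $v_k$, and to show that it lies in at most one box.

Call a walk of order $k$ *admissible* if, for each $l<k$, the number $w_l$ lies between $v_l(t^{l-1})$ and $v_l(t^l)$. This makes sense because these $v_l$ depend only on the first $k$ coordinates.

For a step $e$ of a walk, let $e^-$ be its start and $e^+$ its end. Let $\underline e\preceq\overline e$ be the same two points arranged by $\preceq$. Write $e<e_1$ if $\overline e\preceq\underline{e_1}$. Call two steps *separated* if $e<e_1$ or $e_1<e$. We prove the following by induction on $k$.

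*Claim. The last steps of two distinct admissible walks of order $k$ are separated.*

For $k=K$ the claim proves the lemma, because the monotone function $v_K$ cannot cross $w_K$ on two separated steps. For $k=1$ it is clear.

Assume the claim for some $k<K$. For $s\in\mathbb Z^k$ and $t\in\mathbb Z$, put

$$
\chi(s,t)=1\{v_k(s,t)>w_k\}.
$$

This function is nonincreasing in $s$ and nondecreasing in $t$.

In an admissible walk of order $k+1$, coordinate $k+1$ cannot move during the first $k-1$ steps. Its projection on $\mathbb Z^k$, with the repeated point deleted, is therefore an admissible walk of order $k$. By the claim, this projection is determined by its last step $e$. Let $g$ be the step made by coordinate $k+1$. The walk is determined by $(e,g)$ and by which of the two comes first.

- **Type A** ($g$ first). Then $\chi(e^-,\underline g)=0$ and $\chi(e^-,\overline g)=1$. The last step is $e\times\{g^+\}$.
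- **Type B** ($e$ first). Then $\chi(\underline e,g^-)=1$ and $\chi(\overline e,g^-)=0$. The last step is $\{e^+\}\times g$.

Take two distinct admissible walks, with pairs $(e,g)$ and $(e_1,g_1)$. The steps $e,e_1$ are equal or separated, and so are $g,g_1$.

*Both of type A.* If $g=g_1$, then $e\ne e_1$ and the last steps are separated. Otherwise suppose that $g_1<g$. Then $\chi(e_1^-,\underline g)=1$ while $\chi(e^-,\underline g)=0$. This rules out $e^-\preceq e_1^-$. Hence $e_1<e$, and the last steps are separated.

*Both of type B.* If $e=e_1$, then $g\ne g_1$ and the last steps are separated. Otherwise suppose that $e_1<e$. Then $\chi(\underline e,g_1^-)=0$ while $\chi(\underline e,g^-)=1$. This rules out $g^-\preceq g_1^-$. Hence $g_1<g$, and the last steps are separated.

*The first of type A and the second of type B.* Suppose first that $\chi(e^-,g_1^-)=1$.

- Since $\chi(e^-,\underline g)=0$, we cannot have $g_1^-\preceq\underline g$. So either $g<g_1$, or $g=g_1$ and $g^-=\overline g$. In both cases $g^+\preceq\underline{g_1}$.
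- Since $\chi(\overline{e_1},g_1^-)=0$, we cannot have $\overline{e_1}\preceq e^-$. So either $e<e_1$, or $e=e_1$ and $e^-=\underline e$. In both cases $\overline e\preceq e_1^+$.

Thus $e\times\{g^+\}<\{e_1^+\}\times g_1$.

Suppose instead that $\chi(e^-,g_1^-)=0$. The same comparisons, now with $\chi(e^-,\overline g)=1$ and $\chi(\underline{e_1},g_1^-)=1$, give $\overline{g_1}\preceq g^+$ and $e_1^+\preceq\underline e$. Thus $\{e_1^+\}\times g_1<e\times\{g^+\}$. This completes the induction. ∎

### A.4 The Expected Volume of the Boxes

Let $z=(z_1,\ldots,z_K)$ be a list of data arrays, one for each test. Put

$$
q_j(u;z)=\pi_{z_j}(a_ju),\qquad p_k=q_1*\cdots*q_k .
$$

Thus $p_k$ is the posterior density of $\sum_{j\le k}a_j\theta_j$. Define

$$
V_k(z)=\frac{1}{p_{k+1}(0;z)}\int_{-\infty}^0p_k(u;z)\,q_{k+1}(-u;z)\,du\quad(k<K),
\qquad
V_K(z)=\int_{-\infty}^0p_K(u;z)\,du .
$$

This is the Knothe–Rosenblatt transform [16, 23] of the posterior of the partial sums, evaluated at their true values.

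Convolution with a log-concave density preserves $\le_{lr}$. Hence $V_k$ does not increase when one of $q_1,\ldots,q_k$ increases in $\le_{lr}$. For $k<K$, it does not decrease when $q_{k+1}$ increases in $\le_{lr}$.

Apply Section A.2 to each test and take product measures. From now on $x$ and $\tilde x$ are lists, and $m$ is the product measure. Given $x$, the arrays $\tilde x_j$ are independent.

For a permutation $\rho$ of $\{1,\ldots,K\}$, let $x^{\rho,k}$ be $x$ with the components $\rho(1),\ldots,\rho(k)$ replaced by those of $\tilde x$. Put

$$
B_\rho(x,\tilde x)=\prod_{k=1}^K\left|V_k(x^{\rho,k})-V_k(x^{\rho,k-1})\right| .
$$

**Lemma 4.** *Let $G_j$ be the event of Lemma 2(d) for test $j$. For $m$-almost every $x$,*

$$
\lim_{\varepsilon\to0}\ \varepsilon^{-K}E\Big[\,1_{G_1\cap\cdots\cap G_K}\sum_\rho B_\rho(x,\tilde x)\ \Big|\ x\Big]=\prod_{j=1}^K\pi_{x_j}(0).
$$

**Proof.** Fix $x$ such that Lemma 2(c) and (d) hold in every test. All expectations below are conditional on $x$.

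*Regularity.* Let $\mathcal K$ be the set of lists $z$ whose times are within 1 of those of $x$ and whose indicators are at least those of $x$. It is compact, and by Lemma 2(b) it contains every $x^{\rho,k}$.

Each $f_i$ and $S_i$ is bounded and absolutely continuous, with an integrable derivative. Translation is continuous in $L^1$. Hence $q_j(\cdot;z)$ and $p_k(\cdot;z)$ depend continuously on $z$ in the norm $\|p\|_1+\|p'\|_1$, which dominates the supremum norm. It follows that:

- each $V_k$ is continuous;
- on $\mathcal K$ these densities are uniformly bounded, and $p_k(0;z)$ is bounded away from zero;
- their difference quotients converge to their derivatives in $L^1$, uniformly on $\mathcal K$.

*A recursion.* We have $B_\rho=0$ unless $\rho(k)\le k+1$ for all $k$. For such a permutation, just before step $k$ exactly one of the first $k$ tests has not moved. Call it $j$. Step $k$ moves either test $j$ or test $k+1$.

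Let $z\in\mathcal K$ agree with $x$ in the components $j,k+1,\ldots,K$. Write $z^{(l)}$ for $z$ with component $l$ replaced by $\tilde x_l$. Define

$$
W_K(j,z)=\varepsilon^{-1}E\left[1_{G_j}\,|V_K(z^{(j)})-V_K(z)|\right],
$$

and, for $k<K$,

$$
\begin{aligned}
W_k(j,z)={}&\varepsilon^{-1}E\left[1_{G_j}\,|V_k(z^{(j)})-V_k(z)|\;W_{k+1}(k+1,z^{(j)})\right]\\
&+\varepsilon^{-1}E\left[1_{G_{k+1}}\,|V_k(z^{(k+1)})-V_k(z)|\;W_{k+1}(j,z^{(k+1)})\right].
\end{aligned}
\tag{4}
$$

By independence, the expression whose limit we want is $W_1(1,x)$. We prove by downward induction on $k$ that, uniformly in $z$,

$$
W_k(j,z)\ \longrightarrow\ p_k(0;z)\prod_{l>k}q_l(0;x). \tag{5}
$$

The case $k=1$ is the lemma.

*The case $k=K$.* By Lemmas 1 and 2(b), each difference $V_k(z^{(l)})-V_k(z)$ above is either always nonnegative or always nonpositive. Its absolute value may therefore be taken outside an expectation.

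By Lemma 2(d), deleting $1_{G_j}$ changes $W_K$ by $O(\varepsilon)$. Lemma 2(c) then gives

$$
W_K(j,z)=\varepsilon^{-1}\left|\int_{-\infty}^0\{p_K(u-a_j\varepsilon;z)-p_K(u;z)\}\,du\right|+O(\varepsilon).
$$

This tends to $p_K(0;z)$ uniformly.

*The inductive step.* Assume (5) for $k+1$. Put

$$
c=\prod_{l>k+1}q_l(0;x),\quad p(u)=p_k(u;z),\quad r(u)=q_{k+1}(-u;z),\quad \phi(u)=1\{u\le0\}-V_k(z).
$$

Then $\int\phi\,p\,r=0$.

In (4), each factor $W_{k+1}(\cdot,z^{(l)})$ equals $(1+o(1))\,c\,p_{k+1}(0;z^{(l)})$, uniformly. The indicators may again be deleted at a cost of $O(\varepsilon)$. By the definition of $V_k$,

$$
\{V_k(z^{(l)})-V_k(z)\}\,p_{k+1}(0;z^{(l)})=\int\phi(u)\,p_k(u;z^{(l)})\,q_{k+1}(-u;z^{(l)})\,du .
$$

The right side has a fixed sign and is linear in $\pi_{\tilde x_l}$. By Lemma 2(c), its expectation is

$$
\int\phi(u)\,p(u-a_j\varepsilon)\,r(u)\,du\quad\text{if }l=j,
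\qquad
\int\phi(u)\,p(u)\,r(u+a_{k+1}\varepsilon)\,du\quad\text{if }l=k+1 .
$$

Dividing by $\varepsilon$, we obtain, uniformly in $z$,

$$
W_k(j,z)\ \longrightarrow\ c\left(\Big|\int\phi\,p'\,r\Big|+\Big|\int\phi\,p\,r'\Big|\right).
$$

Both integrals are nonnegative. Indeed, up to a positive factor they are the covariances of $1\{u\le0\}$ with $p'/p$ and with $r'/r$ under the density proportional to $pr$, and all three functions are nonincreasing. Their sum is

$$
\int\phi\,(pr)'=p(0)\,r(0)=p_k(0;z)\,q_{k+1}(0;x).
$$

This proves (5). ∎

### A.5 Proof of Theorem 1

Let $\underline V(x)$ be the minimum of $V_K$ over all lists obtained from $x$ by adding at most one failure in each test. By Lemma 1, an added failure cannot raise $V_K$ if $a_j>0$ and cannot lower it if $a_j<0$. So $\underline V(x)$ is also the minimum over the choices in (3). Put

$$
\mathcal A=\{x:\underline V(x)>1-\alpha\}.
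$$

We first show that $P_0(\mathcal A)\le\alpha$, with the auxiliary items still present.

Independently for each test, draw $X_j$ from $P_0$ and $\xi_j$ uniformly from $(0,1)$. For $t\in\mathbb Z^K$, let $x(t)$ be the list with components

$$
x_j(t_j)=\mathcal D_j\big(X_j-(t_j+\xi_j)\varepsilon\big).
$$

By Lemmas 1 and 2(b), $q_j(\cdot;x(t))$ is nondecreasing in $a_jt_j$ for the order $\le_{lr}$. Hence the functions $v_k(t)=V_k(x(t))$ satisfy (H).

The walk that starts at $t$ and moves its coordinates in the order $\rho$ has a box of volume $B_\rho(x(t),x(t+\mathbf 1))$, where $\mathbf 1=(1,\ldots,1)$. Let $F(x,\tilde x)$ be the sum of $B_\rho(x,\tilde x)$ over those $\rho$ for which

$$
V_K(x^{\rho,K-1})>1-\alpha\quad\text{and}\quad V_K(x^{\rho,K})>1-\alpha. \tag{6}
$$

The corresponding boxes lie in $[0,1]^{K-1}\times[1-\alpha,1]$. They are disjoint by Lemma 3. Therefore

$$
\sum_{t\in\mathbb Z^K}F\big(x(t),x(t+\mathbf 1)\big)\le\alpha .
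$$

The vector $X_j-u$ has law $P_u$. Summing over $t_j$ and averaging over $\xi_j$ amounts to integrating over $u$ with weight $\varepsilon^{-1}$. Taking expectations therefore gives

$$
\int\varepsilon^{-K}E[F(x,\tilde x)\mid x]\ m(dx)\le\alpha. \tag{7}
$$

Fix $x\in\mathcal A$. On $G_1\cap\cdots\cap G_K$, each $x^{\rho,k}$ has the same indicators as one of the finitely many lists that define $\underline V(x)$, and its times are within $\varepsilon$ of theirs. By continuity, for small $\varepsilon$ every $\rho$ satisfies (6) on this event.

By Lemma 4, the lower limit of the integrand in (7) is thus at least $\prod_j\pi_{x_j}(0)$ for almost every $x\in\mathcal A$. Fatou's lemma and Lemma 2(a) give

$$
P_0(\mathcal A)=\int_{\mathcal A}\prod_j\pi_{x_j}(0)\ m(dx)\le\alpha. \tag{8}
$$

It remains to remove the auxiliary items. Write their log-lifetimes as $\sigma\zeta_j$, with $\zeta_j$ standard normal, and write $\underline V_\sigma$ for the statistic above. The auxiliary item multiplies the likelihood of test $j$ by

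$$
\exp\{-(\zeta_j+u/\sigma)^2/2\}.
$$

This factor is at most 1 and tends to a positive constant as $\sigma\to\infty$.

On the event $\{\psi>\psi_U(\alpha)\}$, all the original posteriors in (3) are proper. Each choice in (3) gives $\{\sum_j a_j\Theta_j\le0\}$ probability greater than $1-\alpha$. By dominated convergence, $\underline V_\sigma>1-\alpha$ for all large $\sigma$. Fatou's lemma and (8) now give

$$
P\{\psi>\psi_U(\alpha)\}\le\liminf_{\sigma\to\infty}P\{\underline V_\sigma>1-\alpha\}\le\alpha .
$$

Averaging over the cause 2 times completes the proof. ∎

### A.6 Proof of Theorem 2

There are no auxiliary items in this proof.

(a) On $\{\Delta\le\eta\}$, every $D_j$ is positive. Let $\underline V$ be the smallest posterior probability of $\{\sum_j a_j\Theta_j\le\psi\}$ among the choices used for $\psi_U$. Let $\overline V$ be the largest among those used for $\psi_L$.

The total variation distance between two product measures is at most the sum of the distances between their factors. Hence $\overline V-\underline V\le\Delta$.

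Take $b\in(1-\alpha+\eta,1)$. If $\Delta\le\eta$ and $\psi\ge\psi_L(b)$, then $\overline V\ge b$. It follows that $\underline V>1-\alpha$, that is, $\psi>\psi_U(\alpha)$. By Theorem 1,

$$
P\{\psi>\psi_U(\alpha)\}\ge1-b-P(\Delta>\eta).
$$

Let $b\downarrow1-\alpha+\eta$. For the lower limit, replace $\psi$ by $-\psi$.

(b) With probability tending to one, all cause 1 times in each test precede all its cause 2 times and all its positive $\tau_k$. Each test then ends at a cause 1 failure and has no eligible item, so $\Delta=0$. Apply Theorem 1, and part (a) with $\eta=0$.

(c) Let $\Theta$ have density $\pi_{x_j}$, and put $H=h_i(y_i+\Theta)$. The total variation distance between $\pi_{x_j}$ and $\pi^i_{x_j}$ is

$$
\tfrac12E\left|\frac{H}{EH}-1\right|=E\left(1-\frac H{EH}\right)^+\le E(\log EH-\log H)^+ . \tag{9}
$$

In the Weibull case $H$ is gamma with shape $D_j$. The Cauchy–Schwarz inequality bounds the first expression in (9) by $1/(2\sqrt{D_j})$.

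In general, put $\zeta=|\Theta-E\Theta|/s_j$ and $c=\kappa s_j$. We may assume that $c\le1/4$, since otherwise the bound is trivial. A log-concave variable with mean 0 and variance 1 exceeds $t$ in absolute value with probability at most $e^{1-t}$ [21]. Hence $Ee^{c\zeta}\le e^c/(1-c)$.

Since $|\log H-\log h_i(y_i+E\Theta)|\le c\zeta$, the right side of (9) is at most

$$
\log Ee^{c\zeta}+cE\zeta\ \le\ 2c-\log(1-c)\ \le\ 4c .
$$

This proves (c). ∎
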